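# NONPARAMETRIC IDENTIFICATION OF STOCHASTIC BLOCK MODELS WITH LINK EXTERNALITIES FROM NETWORKS OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Links in a network can be dependent because agents share unobserved traits or because the value of one link depends on the presence of others. We show that a cross-section of networks of fixed size can tell the two apart. In our model, given finitely many latent types, the log-density of a weighted network adds up payoffs from edges, stars, and 2-connected subgraphs on at most $k$ nodes. The payoffs are unknown continuous functions of the weights and may depend freely on the types of all nodes involved. Types may be dependent across nodes, subject to a support condition. Given an upper bound on the number of types, this number and all payoffs are identified once the network size passes a threshold that depends only on the bound and on $k$. No rank or genericity condition is needed, and binary networks are covered. Our threshold is large, and we show that it must grow with the bound. When externalities involve three nodes and do not depend on types, four nodes suffice under rank and support conditions that call for a rich set of weights.

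**Keywords:** exponential random graph, heterogeneity, homophily, strategic interaction, stochastic block model

## 1 Introduction

Agents with a common partner tend to be linked to each other. They may be alike in ways that we do not observe, or they may value having partners in common. The two explanations have different consequences. Under the first, removing a link leaves all other links as they were. Under the second, its effects spread through the network. This paper asks whether data on many independent networks of a fixed size can separate them.

Our starting point is Jochmans (2024). He studies a weighted version of the stochastic block model of Holland, Laskey and Leinhardt (1983) and shows that, under a rank condition, it is nonparametrically identified from networks with as few as four nodes. His argument, like that of Allman, Matias and Rhodes (2011), requires types to be independent across nodes and links to be independent given types. All dependence between links is thereby attributed to heterogeneity. We drop both requirements. Given the types, our network follows an exponential random graph model in which edges, stars, triangles, and other 2-connected subgraphs each carry a payoff. Every payoff may depend on the types and the weights in the subgraph.

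Models of this kind are used by Schweinberger and Handcock (2015), Mele (2022), and Martínez Dahbura, Komatsu, Nishida and Mele (2021). It is not evident that they are identified. Dense exponential random graphs resemble mixtures of stochastic block models (Eldan and Gross 2018). Moreover, in a network of any given size, a taste for popular partners can be reproduced *exactly* by a block model with enough dependent types and no externalities; see Proposition 3.

Our main result, Proposition 1, is that a bound on the number of types removes the ambiguity. Suppose that there are at most $\bar r$ types, that no two of them are duplicates, and that some assignment in which all types are well represented has positive probability. Then the number of types and all payoffs are identified from the distribution of a network on $n$ nodes, for every $n$ above a threshold. The threshold depends only on $\bar r$ and on the size $k$ of the subgraphs. It is therefore the same for all parameter values, however close the types and however strong the externalities. When types are independent and identically distributed their probabilities are identified as well.

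The threshold is of order $\bar r^{O(\bar r)}$ in general. It is polynomial in $\bar r$ when the payoff of a star does not depend on the types of its leaves. The exponents are large, so the result settles whether identification holds and is not a guide to sample design. Proposition 2 gives a complementary result for very small networks. If externalities come from two-stars and triangles and do not depend on types, then, under rank and support conditions, four nodes identify the payoffs and the entire joint distribution of types.

To our knowledge these are the first results that identify latent homophily and link externalities jointly and nonparametrically at a fixed network size. Graham (2017) allows for additive fixed effects but no externalities, and Pelican and Graham (2020) test that model against strategic alternatives. Gao, Li and Xu (2026) bound, and under further conditions point identify, index coefficients in games with additive fixed effects. They leave equilibrium selection unrestricted, which we do not. Dano, Graham and Sbai Sassi (2026) separate homophily from transitivity by using panel data. Schweinberger (2020) recovers blocks from a single growing network in which dependence is confined to blocks. For binary block models with independent types and no externalities, identification without rank conditions is due to Lovász and Sós (2008). Grzesik, Král' and Pikhurko (2024) show that $4r^2-r$ nodes suffice for $r$ types, and we do not improve on this count in their setting.

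Section 2 describes the model and Section 3 contains the identification results. Section 4 draws out their implications for estimation. Section 5 illustrates why the number of types must be bounded. The longer proofs are in the Appendix.

## 2 Stochastic block model with externalities

There are $n$ nodes. Node $i$ has an unobserved type $Z_i\in\{1,\dots,r\}$, and the assignment $Z=(Z_1,\dots,Z_n)$ has distribution $\pi$. Types need not be independent or exchangeable, so agents may sort into networks on them.

For each unordered pair we observe a weight $X_{ij}\in\mathcal X=\{0\}\cup\mathcal X_+$. Zero means that there is no edge, and $\mathcal X_+\subseteq\mathbb R\setminus\{0\}$. Densities are taken with respect to a unit mass at zero plus a $\sigma$-finite measure with full support on $\mathcal X_+$. We treat zero as an isolated point of $\mathcal X$. Binary networks have $\mathcal X_+=\{1\}$.

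Fix $k\ge3$. A *motif* is a graph on at most $k$ nodes, with types on its nodes and non-zero weights on its edges, that is one of the following:

- a single edge;
- a *star*, consisting of a centre joined to two or more leaves;
- a *2-connected graph*, which has at least three nodes and stays connected when any one of them is removed.

Each motif $F$ has a payoff $v(F)\in\mathbb R$. The payoff is invariant under isomorphism and continuous in the weights, and is otherwise unrestricted. We write $u_{ab}(y)$ for the payoff of an edge of weight $y$ between types $a$ and $b$. The remaining payoffs are the *externalities*.

The potential of a network $x$ under an assignment $z$ is

$$\Phi_z(x):=\sum_{F\subseteq x}v(F),$$

where the sum is over all subgraphs of $x$, induced or not, that are motifs when typed by $z$. The density of the observed network is

$$f(x)=\sum_z\pi(z)\,\frac{\exp\Phi_z(x)}{C(z)},\tag{1}$$

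with normalizing constants $C(z)$ that are assumed finite. As $f$ is continuous, the distribution of the network determines it at every $x$.

Without externalities, and with independent types, Eq. (1) is the weighted stochastic block model with positive continuous densities. When $k=3$ the motifs comprise all connected graphs on two or three nodes, so the payoff of a triad is unrestricted. In the binary case, $\exp\Phi_z/C(z)$ is then the stationary distribution of a game in which pairs meet at random and revise their link subject to logistic shocks (Mele 2017, 2022). Larger $k$ adds, among others, the higher-order stars of Frank and Strauss (1986), cycles, and cliques. Some subgraphs remain excluded, the smallest being the path with three edges.

Two types are *twins* if changing the type of a node from one to the other never alters the payoff of a motif. Twins can be merged without changing $f$.

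## 3 Identification

The primitives are the number of types $r$, the payoffs $v$, and the distribution $\pi$. They can be recovered only up to a relabelling of the types. Let $\bar r$ be given. Call an assignment *balanced* if each of the $r$ types is carried by at least $n/(2\bar r)$ nodes.

**Assumption 1.** *There are at most $\bar r$ types, no two of which are twins, and $\pi$ gives positive probability to at least one balanced assignment.*

For $n\ge 2\bar r$, the last requirement holds when types are independent with probabilities $p_a>0$. It also holds when the types are fixed constants that form a balanced assignment.

Write $a\approx b$ if changing the type of a leaf from $a$ to $b$ never alters the payoff of a star. The equivalence classes of this relation are the *leaf classes*. There are at most $\bar r$ of them. There is just one if the payoff of a star depends on types only through its centre.

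**Proposition 1.** *For each $k\geq3$ there is a constant $\beta_k$ with the following property. Consider two models that satisfy Assumption 1 and have at most $\bar R$ leaf classes each, and let*

$$n\ge(2\,\bar r\,\bar R!)^{\beta_k}.$$

*If the models generate the same distribution of the network, then they have the same number of types and, after a relabelling, the same payoffs. If types are independent and identically distributed in both, the relabelling can be chosen so that the type probabilities also agree.*

Taking $\bar R=\bar r$ leaves the payoffs unrestricted. In particular, a block model without externalities can never be confused with one that has them. Taking $\bar R=1$ gives a threshold that is polynomial in $\bar r$, while edges and triangles may still depend on types in any way.

The proof shows that, for balanced $z$, the function $\exp\Phi_z$ is not a linear combination of the other, distinct, components of the two mixtures. Without conditional independence these components do not factor, so the usual tensor arguments are not available. We proceed in three stages.

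First, we build a sparse system of local rewirings. Each leaves the potential unchanged whenever certain nodes have equivalent types, whatever the state of the other rewirings. Differencing over all of them removes every assignment that groups the nodes differently from $z$. Second, the remaining components are exponentials of polynomials in one common vector of counts. A bound on the number of zeros of such functions extends the differenced identity from the counts that $n$ nodes can realize to a whole lattice. Third, on that lattice the differencing can be undone for the component of $z$.

The first stage borrows from earlier work. Grzesik, Král' and Pikhurko (2024) use signed sums of graphs that vanish unless types are arranged in a prescribed way. Enforcing a colouring by sparse random constraints goes back to Bollobás and Sauer (1976). The simplest of our rewirings is the tetrad comparison of Graham (2017).

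We next show that far fewer nodes are needed when weights are rich. Let $n=4$ and $k=3$, and suppose that externalities do not depend on types. They remain unknown functions of the weights. Let $\Psi(x)$ be their sum and put $g_{ab}:=\exp u_{ab}$, with $g_{ab}(0):=1$. Then

$$f(x)=e^{\Psi(x)}\sum_z\frac{\pi(z)}{C(z)}\prod_{i<j}g_{z_iz_j}(x_{ij}).\tag{2}$$

Let $K:=r(r+1)/2$. Write a network as $(x_{12},x_{34},w)$, with $w:=(x_{13},x_{14},x_{23},x_{24})$.

**Assumption 2.** *(i) There are $K+1$ points of $\mathcal X$ such that the $K$ functions $g_{ab}$ are linearly independent on any $K$ of them. (ii) For a dense set of $w$, the kernel $(x_{12},x_{34})\mapsto f(x_{12},x_{34},w)$ has rank $K$. (iii) $\pi$ has full support.*

Part (i) slightly strengthens the linear-independence condition of Allman, Matias and Rhodes (2011), and it is stronger than the condition of Jochmans (2024). Part (ii) concerns an observable density. Given (i), it asks that the $K\times K$ matrix $B_w$ be nonsingular, where the entry of $B_w$ at $(\{a,b\},\{c,d\})$ is the sum of

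$$\frac{\pi(a,b,c,d)}{C(a,b,c,d)}\,g_{ac}(x_{13})g_{ad}(x_{14})g_{bc}(x_{23})g_{bd}(x_{24})$$

over the orderings of the two pairs. This matrix is diagonal and nonsingular when $\pi$ is uniform on the assignments $(a,b,a,b)$. Its determinant is thus a non-zero polynomial in $\pi$. Applying this to a countable dense set of $w$ shows that (ii) holds for almost every $\pi$.

Assumption 2 also holds for almost all parameter values under independent types, provided that $\mathcal X$ is finite with at least $\max(5,K+1)$ points. For (i) this is immediate. For (ii), fix $w$ and set the externalities to zero. Let each weight that occurs in $w$ have probability proportional to $N_{ab}$, where $N_{aa}=1$ and $N_{ab}=\epsilon$ for $a\neq b$. Up to row and column scalings, $B_w$ has entries $N_{ac}N_{ad}N_{bc}N_{bd}$. After dividing the rows and columns of unequal pairs by $\epsilon$, this matrix tends to the identity as $\epsilon\to0$. So $\det B_w$ is a non-zero analytic function of the parameters.

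Now let Assumption 2 hold. Consider a second model of the form (2), marked by primes, that has at most $r$ types and the same density. We first recover the externalities. Put

$$\psi_w(y):=\exp\{\Psi(y,0,w)-\Psi(0,0,w)\},\qquad\mathcal G:=\operatorname{span}\{g_{ab}\}.$$

No two-star or triangle contains both of the edges $12$ and $34$. The functions $f(\cdot,x_{34},w)$ therefore lie in $\psi_w\mathcal G$, and they span this space for $w$ as in (ii). They also lie in $\psi'_w\mathcal G'$, whose dimension is at most $K$. Hence

$$\psi_w\mathcal G=\psi'_w\mathcal G',$$

and the second model has exactly $r$ types. The point $w=0$ is isolated, so it belongs to the dense set, and there $\psi_w=\psi'_w=1$. Thus $\mathcal G=\mathcal G'$.

It follows that multiplication by $\psi_w/\psi'_w$ maps $\mathcal G$ into itself. Evaluation at any point is an eigenvector of the transpose of this map. By (i) there are $K+1$ such eigenvectors, any $K$ of which are independent, so the map is a multiple of the identity. As $\psi_w(0)=\psi'_w(0)=1$, we get $\psi_w=\psi'_w$, and continuity extends this to all $w$. Letting only $x_{13}$ be non-zero in $w$ shows that the two-star payoffs agree. Letting $x_{23}$ be non-zero too gives the triangle payoffs. Hence $\Psi=\Psi'$.

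We turn to the edge payoffs. View $fe^{-\Psi}$ as a function of the triangle $(x_{12},x_{13},x_{23})$ and of $(x_{14},x_{24},x_{34})$. It equals

$$\sum_{a,b,c}(g_{ab}\otimes g_{ac}\otimes g_{bc})\otimes h_{abc},\qquad h_{abc}:=\sum_d\frac{\pi(a,b,c,d)}{C(a,b,c,d)}\,g_{ad}\otimes g_{bd}\otimes g_{cd}.$$

The $g_{ab}$ are a basis of $\mathcal G$. The basis tensor $g_{aa}\otimes g_{ab}\otimes g_{ac}$ occurs in $h_{abc}$ by (iii), and it occurs in no other $h$. So the $h_{abc}$ are linearly independent. The sections of $fe^{-\Psi}$ in the triangle therefore span

$$\mathcal T:=\operatorname{span}\{g_{ab}\otimes g_{ac}\otimes g_{bc}\},$$

which has dimension $r^3$. They also lie in $\mathcal T'$, so $\mathcal T=\mathcal T'$.

Let $A$ be the set of pairs that occur when $g'_{aa}$ is expanded in the basis $g$. Since $g'_{aa}\otimes g'_{aa}\otimes g'_{aa}\in\mathcal T$, every triple in $A^3$ must be the list of pairs of a typed triangle. The triples $(bc,bc,bc)$ and $(bb,bb,cc)$ with $b\ne c$ are not such lists. So $A$ is a single pair $bb$. All the functions equal one at zero and the $g'_{aa}$ are independent, so after a relabelling $g'_{aa}=g_{aa}$ for every $a$.

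For $a\neq b$ we have $g'_{ab}\otimes g'_{ab}\otimes g_{aa}\in\mathcal T$. In a triangle whose third pair is $aa$, the first two pairs are equal and contain $a$. So the expansion of $g'_{ab}$ involves a single pair, which contains $a$. By symmetry it contains $b$, and $g'_{ab}=g_{ab}$.

Finally, distinct assignments give distinct basis tensors in Eq. (2). Hence $\pi(z)/C(z)$ is determined, and $C(z)$ is a function of the payoffs. This proves the following.

**Proposition 2.** *Let $n=4$ and $k=3$. Suppose that a model with $r$ types has externalities that do not depend on types and satisfies Assumption 2. Any model with at most $r$ types and such externalities that generates the same distribution has, after a relabelling, the same types, the same payoffs, and the same $\pi$.*

Among the models that satisfy these conditions, $r$ can be read off from the rank in Assumption 2(ii). Four is also the smallest possible size. With three nodes and exchangeable types, $\log f(x)-\log f(0)$ is invariant under permutations of the nodes. Inclusion–exclusion over the edges then writes it as the potential of a model with a single type.

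## 4 Estimation

Suppose that we observe $m$ independent networks of size $n$. Let $\mathcal X$ be finite and let types be independent and identically distributed, so that $\theta:=(p,v)$ is finite dimensional. For each $r\le\bar r$, let $\Theta_r$ be a compact set of parameter values with $r$ types and positive $p$ that is closed under relabelling. Let $d_r$ be the number of free parameters.

Choose $\hat r$ to maximize the largest log-likelihood on $\Theta_r$ less $d_r\log(m)/2$. Let $\hat\theta$ be a maximum-likelihood estimator on $\Theta_{\hat r}$.

**Corollary 1.** *Let the true value $\theta$ lie in $\Theta_r$. Suppose either that it has no twins and $n\ge(2\bar r\,\bar r!)^{\beta_k}$, or that it satisfies the conditions of Proposition 2 and externalities are restricted not to depend on types. As $m\to\infty$ with $n$ fixed, $\mathbb P(\hat r=r)\to1$ and $\hat\theta$ is consistent up to relabelling. For almost every such $\theta$ in the interior of $\Theta_r$, the information matrix $I(\theta)$ is nonsingular and, after relabelling,*

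$$\sqrt m(\hat\theta-\theta)\xrightarrow{d}N(0,I(\theta)^{-1}).$$

Evaluating the likelihood requires the constants $C(z)$. This is simple for four nodes and infeasible by enumeration at the sizes in Proposition 1.

## 5 An illustration

We close by showing that the bound $\bar r$ cannot be dropped. Take a binary network with a single type, in which each two-star has payoff $\gamma>0$ and all other payoffs are zero. Agents then like to link to popular partners. With $d_i$ the degree of node $i$,

$$f(x)\propto\prod_i\exp\{\gamma\,d_i(d_i-1)/2\}.$$

**Proposition 3.** *If $n\le2r$, this distribution is also generated by a model with $r$ types, no twins, no externalities, and an exchangeable $\pi$ with full support.*

To see this, let $\log\xi\sim N(-\gamma/2,\gamma)$, so that $\mathbb E(\xi^d)=\exp\{\gamma d(d-1)/2\}$. Gaussian representations of the two-star model are familiar from Park and Newman (2004). Gauss quadrature for the law of $\xi$ gives distinct $\alpha_1,\dots,\alpha_r>0$ and weights $\rho_a>0$ with $\sum_a\rho_a\alpha_a^d=\mathbb E(\xi^d)$ for all $d\le2r-1$. No degree exceeds $2r-1$, so

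$$f(x)\propto\prod_i\sum_a\rho_a\alpha_a^{d_i}=\sum_z\prod_i\rho_{z_i}\prod_{i<j}(\alpha_{z_i}\alpha_{z_j})^{x_{ij}}.$$

This is Eq. (1) with $u_{ab}(1)=\log(\alpha_a\alpha_b)$ and $\pi(z)\propto C(z)\prod_i\rho_{z_i}$, which proves the claim.

When $n=2\bar r$ and $r=\bar r\ge2$, both models satisfy Assumption 1 and have one leaf class. So no threshold in Proposition 1 can be as small as $2\bar r$. The smallest valid threshold remains unknown.

## Appendix

**Proof of Proposition 1.** Throughout, $r$ stands for the bound $\bar r$, and exponents written $O(1)$ depend only on $k$.

Write $a\sim b$ if $a\approx b$ and the following two conditions hold.

(E1) Changing one node of a 2-connected motif from type $a$ to type $b$ never alters its payoff.

(E2) $u_{ac}(y)-u_{bc}(y)=u_{ac'}(y)-u_{bc'}(y)$ for all $y$ and all $c\approx c'$.

This is an equivalence relation, and we call its equivalence classes simply *classes*. Each leaf class is a union of classes, so $\approx$ applies to classes too.

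Let the first model have $R$ leaf classes and $S$ classes, and let the second have $R'$ and $S'$. Order the models so that either $R>R'$, or $R=R'$ and $S\ge S'$. The symbol $\zeta$ denotes an assignment in either model. The potential $\Phi_\zeta$ and the relations between the types $\zeta_i$ are those of that model.

**Lemma 1.** *Let $z$ be a balanced assignment of the first model. If $\sum_\zeta\lambda_\zeta\exp\Phi_\zeta(x)=0$ for all $x$, then the $\lambda_\zeta$ with $\Phi_\zeta=\Phi_z$ sum to zero.*

We prove the lemma first. Merge the terms that have the same potential, keeping $z$ as the representative of its group. We must then show that $\lambda_z=0$.

For a class $A$ of the first model, let $V_A$ be the set of nodes whose type under $z$ is in $A$. Call $\zeta$ *aligned* if, for all nodes $i$ and $j$,

$$\zeta_i\sim\zeta_j\iff z_i\sim z_j,\qquad\zeta_i\approx\zeta_j\iff z_i\approx z_j.$$

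*Gadgets and switches.* A *gadget* is a set of at most $k^2$ nodes together with two weighted graphs on it, its states 0 and 1. It *uses* a pair of nodes if the pair is an edge in either state. A family of gadgets is *separated* if no pair is used twice and, in the graph of all used pairs, every cycle of length at most $k$ lies within one gadget.

Choosing a state for each gadget of a separated family defines a network. Any two edges of a 2-connected graph lie on a common cycle. So every 2-connected motif in this network lies within one gadget.

A *switch* is a gadget on two nodes $j,j'$ and two sets $H,H'$, all disjoint. Some nodes $h\in H$ are matched one-to-one with the nodes $h'\in H'$, and each matched pair has a weight $y_h$. State 0 has the edges $jh$ and $j'h'$ with weight $y_h$. State 1 has the edges $j'h$ and $jh'$ with that weight. Both states also contain the same fixed graph on $H$.

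The switch is *inert* for $\zeta$ if $\zeta_j\sim\zeta_{j'}$ and $\zeta_h\approx\zeta_{h'}$ for all matched pairs. In a separated family, changing the state of an inert switch leaves $\Phi_\zeta$ unchanged, whatever the states of the other gadgets. To verify this, consider the three sorts of motif.

- Every node keeps the same multiset of leaf classes and weights among its neighbours. So the total payoff from stars is unchanged.
- Each matched pair changes the total payoff from edges by a double difference that vanishes by (E2).
- Within the switch, the change of state exchanges $j$ and $j'$. So the total payoff from 2-connected motifs is unchanged by (E1).

*Switches that matter under $z$.* For each ordered pair of distinct classes $A,B$ of the first model we fix one *kind* of switch. It has one *anchor* node in $V_A$. Its other nodes are *free*, and each is to be drawn from a specified *pool*.

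(a) Suppose that $A\not\approx B$. Take a star with as few edges as possible whose payoff changes when a marked leaf moves from $A$ to $B$. Let its centre have type $a$ and its marked edge have weight $y$. Set aside a pool $U_{AB}$ of $\lfloor n/(2r^3)\rfloor$ nodes of type $a$ under $z$, with these pools disjoint across pairs $(A,B)$. The switch has $j,j'\in U_{AB}$, $H=\{h\}$, $H'=\{h'\}$, and weight $y$. The anchor is $h\in V_A$, and $h'\in V_B$.

(b) Suppose that $A\approx B$ and (E2) fails for $A$ and $B$, at a weight $y$ and types in classes $E\approx E'$. By (E2) itself, the non-zero double difference depends only on the four classes. The switch has anchor $j\in V_A$, $j'\in V_B$, $H=\{h\}\subseteq V_E$, $H'=\{h'\}\subseteq V_{E'}$, and weight $y$.

(c) Otherwise $A\approx B$ and (E1) fails. Take a 2-connected motif $F$ with as few edges as possible whose payoff changes when a marked node moves from $A$ to $B$. The switch has anchor $j\in V_A$ and $j'\in V_B$. The set $H$ carries $F$ less its marked node, each node being drawn from the set $V_E$ of its class. The matched nodes are the neighbours of the marked node, with their weights in $F$. Each $h'$ is drawn from the same pool as $h$.

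Every such switch has at most $2k$ nodes, and it has the following property.

(P) After possibly adding edges that create no cycle, the two states of the switch give different values of $\Phi_z$.

In case (a), join $j$ to new nodes that play the unmarked leaves of the star. The edge payoffs cancel because $z_j=z_{j'}$. By minimality, only the full star contributes to the difference. In case (b) the difference is the double difference. In case (c) the star payoffs are unchanged, and the edge payoffs cancel by (E2) because $z_h\sim z_{h'}$ and $z_j\approx z_{j'}$. By minimality, only $F$ contributes.

*A common statistic.* Choose a non-empty finite set $Y\subseteq\mathcal X_+$ that contains all the weights in (a)–(c). Enlarge it as follows. For each shape of motif and each two typings of it, taken from either model, whose payoffs differ as functions of the weights, add the weights at one point where they differ. We can keep $|Y|\le(2r)^{O(1)}$.

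If two potentials agree on all networks with weights in $Y$, then they agree everywhere. Indeed, evaluating them at single motifs and using induction on the number of edges shows that all payoffs agree on $Y$. The choice of $Y$ does the rest.

Let $\Omega$ be the set of 2-connected graphs on at most $k$ nodes, up to isomorphism, with classes of the first model on the nodes and weights in $Y$. For a network $x$ with weights in $Y$, let $d_i(A,y)$ be the number of edges of weight $y$ from $i$ into $V_A$. Let $t(\omega)$ be the number of copies of $\omega\in\Omega$, with classes given by $z$. Write $T(x):=(d,t)$.

Let $\Lambda$ be the lattice generated by the values of $T$ at single edges and by the unit vectors in the $t$ coordinates. It contains every $T(x)$.

For aligned $\zeta$ there is a polynomial $P_\zeta$ on $\Lambda$, with $P_\zeta(0)=0$, such that $\Phi_\zeta(x)=P_\zeta(T(x))$. It has the form

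$$P_\zeta(d,t)=\sum_i\sum_{A,y}\alpha_i(A,y)\,d_i(A,y)+\sum_iq_i(d_i)+\sum_\omega v_\zeta(\omega)\,t(\omega).\tag{A.1}$$

The last term exists by (E1). The term $q_i$ adds up the stars centred at $i$. It is a linear combination of products of binomial coefficients, of degree less than $k$. It depends on $d_i$ only through its totals by leaf class and weight. As a polynomial, it is determined by the model, the type $\zeta_i$, and the bijection between the leaf classes of $z$ and those of $\zeta$.

For the first term, fix a type $a_A$ that $\zeta$ takes on $V_A$. For $i\in V_A$ put

$$\alpha_i(B,y):=u_{\zeta_ia_B}(y)-\tfrac12u_{a_Aa_B}(y).$$

Then (E2) gives $u_{\zeta_i\zeta_j}(y)=\alpha_i(B,y)+\alpha_j(A,y)$ for $i\in V_A$ and $j\in V_B$.

The *step* of a gadget is the value of $T$ in state 1 less its value in state 0. In a separated family, $T$ is additive over the gadgets.

*Generators.* We need gadgets whose steps generate $\Lambda$, without asking too much of any one node.

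For classes $A\ne B$, fix a connected bipartite graph between $V_A$ and $V_B$ with degrees at most $2r+2$. One is obtained from a zigzag path through the smaller set by attaching the remaining nodes evenly. For $A=B$, fix a path through $V_A$ with one chord that forms a triangle. In either case, any node of $V_A$ is joined to any other node of $V_B$ by a walk of odd length. Taking alternating sums along such walks shows that the values of $T$ at the edges of these graphs, with weights in $Y$, generate its values at all single edges. We call them *edge generators*.

The generator of an edge $ij$ with weight $y$ is the step of the following gadget. Take a path from $i$ to $j$ whose length is the smallest odd number above $k$. Its anchors are $i$ and $j$. Its interior nodes are free and belong alternately to the classes of $j$ and of $i$. State 1 consists of the odd-numbered edges and state 0 of the even-numbered edges, all with weight $y$.

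For each $\omega\in\Omega$ we also take a gadget in which all nodes are free. It has the nodes of $\omega$ and, for each edge $e=ij$ of $\omega$, two further nodes $i_e$ and $j_e$ in the classes of $i$ and $j$. State 0 has the edges $ij_e$ and $i_ej$. State 1 has the edges $ij$ and $i_ej_e$. All four carry the weight of $e$. The step leaves $d$ unchanged and adds to $t$ the counts of the 2-connected subgraphs of $\omega$. By induction on the number of edges, these *motif generators* generate all unit vectors in $t$.

Let $\Gamma$ be the list of all generators of both sorts.

*Placement.* Put $\rho:=(2r)^{-2k}$ and $\Delta:=\lceil6r^2\log(nr)/\rho\rceil$. In a first phase we place $\Delta$ switches of kind $(A,B)$ anchored at $i$, for every $A$, every $i\in V_A$, and every $B\ne A$. In a second phase we place $M$ gadgets for every generator, with $M$ fixed below.

In each phase, let $J$ be such that there are at most $Jn$ gadgets and no node is an anchor more than $J$ times. In the first phase $J=r\Delta$. In the second we can take $J=M(2r)^{O(1)}$.

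Gadgets are placed one at a time, and so are their free nodes. Each free node is drawn uniformly from the *available* nodes of its pool. A node is available if both of the following hold:

- it has been drawn fewer than $16r^4k^2J$ times in the current phase;
- its distance from every node already in the current gadget, anchors included, exceeds $k$ in the graph of pairs used by earlier gadgets.

A node thus belongs to at most $D:=17r^5k^2\Delta$ switches. Set

$$N:=2r^kR!\,(2D+1)^2,\qquad M:=2kN^4.$$

The first requirement excludes at most $n/(16r^4)$ nodes. All degrees in the graph of used pairs are at most $(2rR!\log n)^{O(1)}$, so the second excludes at most $(2rR!\log n)^{O(1)}$ nodes. This is also at most $n/(16r^4)$ when $n\ge(2r\bar R!)^{\beta_k}$ and $\beta_k$ is large enough. Each pool has at least $n/(4r^3)$ nodes. So at every draw, at most a fraction $1/(2r)$ of the pool is unavailable.

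The resulting family is separated. Every new pair has a free endpoint, so it was not used before. Suppose that a cycle of length at most $k$ contains both new and old pairs. Each maximal run of old pairs in it joins two nodes of the new gadget that were at distance less than $k$. These must be the two anchors of a path gadget. The rest of the cycle is then the whole path, which is longer than $k$. This is a contradiction.

*Removing the assignments that are not aligned.* We show that, with positive probability, every $\zeta$ that is not aligned has an inert switch.

Colour each node $i$ by the class of $\zeta_i$. Inertness depends only on this colouring and on the model. Fix a most frequent colour in each pool, and let $\mu(A)$ be the one in $V_A$. Call a switch *modal* if each of its free nodes has the chosen colour of its pool. At each draw this colour is obtained with conditional probability at least $1/r-1/(2r)$. So each switch is modal with conditional probability at least $\rho$.

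Call $i\in V_A$ *exposed* if, for some $B\neq A$, every modal switch of kind $(A,B)$ anchored at $i$ is inert. If there are at least $s$ exposed nodes, the probability that no switch is inert is at most $\exp(-\rho\Delta s)$.

Suppose first that $\mu(A)\approx\mu(B)$ for some $A\not\approx B$. In a modal switch of kind (a), $j$ and $j'$ have the same colour. So every node of $V_A$ with colour $\mu(A)$ is exposed, and there are at least $n/(2r^2)$ of them.

Suppose now that $A\not\approx B$ always implies $\mu(A)\not\approx\mu(B)$. The model of $\zeta$ has at most $R$ leaf classes. It must therefore have exactly $R$, and $A\approx B$ if and only if $\mu(A)\approx\mu(B)$. By our ordering of the models, it has at most $S$ classes.

In this situation any node of $V_A$ that has colour $\mu(B)$, for some $B\ne A$, is exposed. For a modal switch of kind (a), $h$ and $h'$ have the same colour, and so do $j$ and $j'$. For kinds (b) and (c), $j$ and $j'$ have the same colour, and matched nodes have colours in the same leaf class.

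If $\mu$ is not injective, this again gives at least $n/(2r^2)$ exposed nodes. If $\mu$ is injective, it is onto the classes of the model of $\zeta$. Every node $i\in V_A$ whose colour differs from $\mu(A)$ is then exposed. If there is no such node, $\zeta$ is aligned.

There are at most $2r^n$ colourings in all. At most $2r^r(nr)^s$ of them are of the last sort with exactly $s$ deviating nodes. The probability that some $\zeta$ is not aligned and has no inert switch is therefore at most

$$2r^n(nr)^{-3n}+\sum_{s\ge1}2r^r(nr)^{s-6r^2s}<1.$$

Fix a placement for which this does not happen.

Let $\mathsf S_\delta$ be the shift $G\mapsto G(\cdot+\delta)$ on functions on $\Lambda$. Let $L$ be the product of $\mathsf S_\delta-I$ over the steps $\delta$ of all switches, and put

$$G:=\sum_{\zeta\text{ aligned}}\lambda_\zeta\exp P_\zeta.$$

Fix the states of the second-phase gadgets. Sum the identity in the lemma over all states of the switches, with sign $-1$ for each switch in state 0. Every $\zeta$ that has an inert switch and is not aligned cancels, and only the aligned terms remain. With $\tau_0$ the value of $T$ when all gadgets are in state 0, we obtain

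$$(LG)\Big(\tau_0+\sum_{\gamma\in\Gamma}s_\gamma\gamma\Big)=0\qquad\text{for all }s\in\{0,\dots,M\}^\Gamma.\tag{A.2}$$

*Extension to the lattice.* We use the following fact. A real linear combination of $N$ functions $\exp Q(s)$, with $Q$ real polynomials of degree at most $k$, either vanishes identically or has at most $2kN^4$ real zeros.

The argument is the Wronskian method of Voorhoeve and van der Poorten (1975). We may assume that no two of the polynomials differ by a constant. Comparing growth rates then shows that the functions are linearly independent. The Wronskian of the first $\ell$ of them is thus an exponential times a non-zero polynomial of degree at most $kN^2$. At most $kN^3$ points are zeros of one of these Wronskians. On an open interval where none of them vanishes, a non-trivial combination has at most $N-1$ zeros (Pólya 1922). The total is at most $kN^3+(kN^3+1)(N-1)\le2kN^4$.

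Now fix any $\tau\in\Lambda$ and $\gamma\in\Gamma$. The function $s\mapsto(LG)(\tau+s\gamma)$ is a linear combination of the functions $\exp P_\zeta(\tau+\eta+s\gamma)$, where $\zeta$ is aligned and $\eta$ is a sum of steps of switches. We claim that at most $N$ of the exponents are distinct up to additive constants.

For a motif generator, Eq. (A.1) shows that the exponent is affine in $s$. Its slope is determined by the model and by the classes that $\zeta$ gives to at most $k$ nodes. This leaves at most $2r^k$ possibilities.

For the generator of an edge $ij$ with weight $y$, the part that varies with $s$ is $s\,u_{\zeta_i\zeta_j}(y)+q_i+q_j$. It is determined by the model, the types $\zeta_i$ and $\zeta_j$, the bijection of leaf classes, and the contribution of $\eta$ to the leaf-class totals at $i$ and $j$. Switches of kinds (b) and (c) do not alter these totals. A switch of kind (a) alters them only at its two nodes in $U_{AB}$, by plus or minus a vector that depends only on $(A,B)$. The pools $U_{AB}$ are disjoint, so the contribution at any node takes at most $2D+1$ values. This gives at most $2r^2R!\,(2D+1)^2\le N$ possibilities, and proves the claim.

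Consequently, if $LG$ vanishes at $M+1$ points of a line in direction $\gamma$, it vanishes on the whole line. Applying this to Eq. (A.2), one coordinate at a time, extends it to all $s\in\mathbb Z^\Gamma$. As $\Gamma$ generates $\Lambda$, we have $LG=0$ on $\Lambda$.

*Undoing the differences.* Functions $\exp P$, with $P$ real polynomials on $\Lambda$ that are distinct up to constants, are linearly independent. To see this, restrict them to a ray on which all their differences are non-constant and compare growth rates. Their span is thus a direct sum of lines, and shifts permute these lines.

Let $\mathcal E$ be the span of the translates of $\exp P_z$. Both $\mathcal E$ and the sum of the other lines are invariant under shifts. So the component $G_{\mathcal E}$ of $G$ in $\mathcal E$ satisfies $LG_{\mathcal E}=0$.

We check that each factor $\mathsf S_\delta-I$ of $L$ is injective on $\mathcal E$. By (P), the polynomial $P_z(\cdot+\delta)-P_z$ is not zero. If it is a constant $c$, then $\mathsf S_\delta$ acts on $\mathcal E$ as multiplication by $e^c\ne1$.

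Suppose that it is not constant and that $\mathsf S_\delta$ fixes a non-zero element of $\mathcal E$. Then $\mathsf S_\delta$ permutes the finitely many lines on which that element is supported. So $P_z(\cdot+\ell\delta)-P_z$ is constant for some $\ell\ge1$. For each $\tau$, the polynomial

$$s\mapsto P_z(\tau+s\delta)-P_z(\tau)-P_z(s\delta)$$

then vanishes at all multiples of $\ell$, and hence at $s=1$. This makes $P_z(\cdot+\delta)-P_z$ constant, a contradiction.

It follows that $G_{\mathcal E}=0$. In particular, the coefficient of $\exp P_z$ in $G$ is zero. Since every $P_\zeta$ vanishes at zero, this coefficient is the sum of the $\lambda_\zeta$ over aligned $\zeta$ with $P_\zeta=P_z$. Any such $\zeta$ has $\Phi_\zeta=\Phi_z$ by the choice of $Y$, and so equals $z$ after our merging. Hence $\lambda_z=0$, which proves Lemma 1.

*Types and payoffs.* Apply the lemma to the difference of the two densities. Equal potentials have equal normalizing constants. So, for every balanced $z$ of the first model,

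$$\pi\{\zeta:\Phi_\zeta=\Phi_z\}=\pi'\{\zeta:\Phi_\zeta=\Phi_z\}.\tag{A.3}$$

Choose $z$ with $\pi(z)>0$. Then some assignment $\zeta$ of the second model has $\Phi_\zeta=\Phi_z$. By induction on the number of edges, every motif, wherever it is placed, has the same payoff under $\zeta$ as under $z$.

As $n\ge2r^2k$, for each type $a$ there is a set $W_a$ of $k$ nodes with $z_i=a$ on which $\zeta$ takes a constant value $\sigma(a)$. Placing motifs on these sets gives $v'(\sigma F)=v(F)$ for every motif $F$. If $\sigma(a)=\sigma(b)$ for $a\ne b$, then $a$ and $b$ are twins. So $\sigma$ is injective.

Further, $\sigma(a)\approx\sigma(b)$ implies $a\approx b$. Hence $R'\ge R$. Our ordering forces $R'=R$, and so the converse implication holds too. It then follows that $\sigma(a)\sim\sigma(b)$ implies $a\sim b$, so that $S'\geq S$ and hence $S'=S$. The two models may therefore exchange roles. This gives an injection in the other direction, and $\sigma$ is a bijection that preserves all payoffs.

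*Type probabilities.* Relabel so that $v=v'$, and let $\Sigma$ be the group of relabellings that preserve $v$. Suppose that $z$ is balanced and $\Phi_\zeta=\Phi_z$. The map $\sigma$ above then belongs to $\Sigma$. Place motifs with one node at $i$ and the others in the sets $W_a$. This shows that $\sigma^{-1}(\zeta_i)$ and $z_i$ give the same payoffs, so they are equal. Thus the event in Eq. (A.3) is $\{\sigma\circ z:\sigma\in\Sigma\}$.

With independent types, Eq. (A.3) reads

$$\sum_{\sigma\in\Sigma}\prod_ap_{\sigma(a)}^{\,n_a}=\sum_{\sigma\in\Sigma}\prod_a(p'_{\sigma(a)})^{n_a}$$

for all counts $n_a\ge n_0:=\lceil n/(2r)\rceil$ that sum to $n$. Write $n_a=n_0+s_a$. The $s_a$ range over all non-negative integers with a fixed sum, which is at least $n/2-r\ge2r^2$. Both probability vectors sum to one, so

$$\Big(\prod_ap_a\Big)^{n_0}\sum_{\sigma\in\Sigma}Q(p\circ\sigma)=\Big(\prod_ap'_a\Big)^{n_0}\sum_{\sigma\in\Sigma}Q(p'\circ\sigma)$$

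for every polynomial $Q$ of degree at most $2r^2$.

Take $Q(y):=\prod_a\prod_c(y_a-c)$, where $c$ runs over the distinct entries of $p$ and $p'$ other than $p_a$. This polynomial is non-zero at $p$ and vanishes at every other rearrangement of $p$ or $p'$. The left-hand side is then non-zero, and so $p'\circ\sigma=p$ for some $\sigma\in\Sigma$. ∎

**Proof of Corollary 1.** The sample is multinomial, with positive cell probabilities that are analytic in the parameters. By Proposition 1, applied after merging any twins, or by Proposition 2, no model with fewer than $r$ types reproduces the true distribution. Within $\Theta_r$, only relabellings of $\theta$ do so.

By compactness, using too few types costs an amount of order $m$ in log-likelihood. Using too many gains at most as much as the unrestricted multinomial model, which is $O_p(1)$. Hence $\mathbb P(\hat r=r)\to1$. Consistency follows from compactness and continuity.

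The parameter values that satisfy the hypotheses form an open set, on which the map to the cell probabilities has finite fibres. By the constant-rank theorem its Jacobian has full column rank somewhere. By analyticity it then has full column rank outside a null set. At such a point $I(\theta)$ is nonsingular, and the limit distribution is the classical one for a consistent maximum-likelihood estimator in a smooth multinomial model (Birch 1964). ∎
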